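# Closed-Loop Accuracy of Reduced Bases Trained on a Finite Horizon: Sharp Rates for the Heat Equation in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced basis model predictive control trains its basis on a finite time interval and then uses it for all times. We determine how much of the training accuracy survives in a model problem: the Dirichlet heat equation with diffusivity $\mu$ on $\Omega\subset\mathbb R^d$, with one bounded input and an initial state equal to the input profile. Time is discretized by the backward Euler method with step $\tau\le(\log 1/\epsilon)^{-2}$. If a space reproduces the impulse response on $[0,T]$ to tolerance $\epsilon$, the projection error of the controlled state at all later times is at most

$$\epsilon^{\theta-o(1)},\quad \theta=\frac2\pi\arcsin\tanh\frac{2\pi\mu T}{|\Omega|}\quad(d=2),\qquad \exp\Big(-(c_*-o(1))\big(\log\tfrac1\epsilon\big)^{3/4}\Big)\quad(d=3),$$

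with an explicit constant $c_*$. Training on the optimal states and adjoints of a problem with terminal cost has the effect of doubling $T$.

Under a spectral assumption, which holds for explicit rectangles, boxes and input profiles, POD spaces attain both rates, including the constants, for every admissible control sequence. In three dimensions, therefore, no power of the tolerance bounds the closed-loop error. For a smooth input profile, the stability test of Dietze and Grepl can then succeed at every step with these spaces only if the tolerance is smaller than every power of the time step.

## Introduction

Model predictive control (MPC) builds a feedback for an infinite horizon problem from a sequence of finite horizon problems [8]. For partial differential equations these problems are expensive, so they are often solved with a reduced model. Dietze and Grepl [5] proposed a certified scheme of this kind, RB-MPC. Its offline stage builds a reduced basis from optimal states and adjoints on an interval $[0,T]$ and stops at a prescribed tolerance. Its online stage uses *a posteriori* error bounds to test a relaxed dynamic programming inequality [12] along the closed-loop trajectory.

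The two stages concern different time intervals. In [5, Section 5], a one-dimensional example is trained on $[0,0.2]$ and run on $[0,1]$, and a two-dimensional example is trained on $[0,1.5]$ and run on $[0,3]$. How accurate the basis must be for the online test is left open [5, Section 3.3]. To answer this, one has to know how well the basis approximates states that occur after the training interval.

The standard error theory of proper orthogonal decomposition (POD) concerns the interval from which the snapshots are taken [11, 7]. Kemper [9] studies snapshots drawn from long trajectories. Azmi, Kartmann and Volkwein [1] extend the certification of [5] and adapt the basis online, which avoids the question.

Estimates beyond the training interval are a problem of analytic continuation; see [4, 15]. The closest result is due to Brown and Grabovsky [2]. They show that a discrepancy $\epsilon$ on $[0,T]$ between two completely monotone functions becomes, in the worst case, $\epsilon^{(2/\pi)\arcsin(T/t)+o(1)}$ at time $t>T$. Together with exponential decay, this exponent leads to a bound $\exp(-c\sqrt{\log1/\epsilon})$ that is uniform in time.

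That result allows arbitrary decay rates, whereas for a fixed equation only its eigenvalues occur. In one dimension the eigenvalues are so sparse that biorthogonal families exist [6], and in continuous time the error stays of order $\epsilon$. For $d\ge2$ the sum of the reciprocal eigenvalues diverges, and for a simple spectrum Müntz's theorem excludes such families. Choulli [3] gives Hölder and logarithmic stability estimates for the coefficients of Dirichlet series. We are not aware of sharp time-uniform rates for $d=2$ or $d=3$.

### Main Idea and Contributions

We study the Dirichlet heat equation for one parameter value and without spatial discretization. It has one bounded input, and the initial state equals the input profile. Put $L=\log(1/\epsilon)$, let the time step satisfy $\tau\le L^{-2}$, and define

$$
\Phi_T(L)=\begin{cases}\theta L,\quad \theta=\dfrac2\pi\arcsin\tanh\dfrac{2\pi\mu T}{|\Omega|},& d=2,\\[3mm]
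c_*L^{3/4},\quad c_*=\dfrac43\,\dfrac{(8\mu T)^{3/4}}{\pi^{1/4}|\Omega|^{1/2}},& d=3.\end{cases}\tag{1}
$$

Let $T_*=T$ if the basis is trained on the impulse response. Let $T_*=2T$ if it is trained on the optimal states and adjoints of a problem with terminal cost. We prove three results.

1. For every space that meets the tolerance $\epsilon$, the projection error of the state after time $T_*$ is at most $e^{-(1-o(1))\Phi_{T_*}(L)}$ (Theorem 3.1).
2. Under Assumption 1.1, the POD space attains this rate for every admissible control sequence (Theorem 3.2). The equation is fixed as $\epsilon\to0$. Hence no analysis based on the tolerance alone can give a better rate, and neither can a different feedback law.
3. If, in addition, the input profile is smooth, the test of [5] can succeed at every step with the POD space only if $\Phi_{T_*}(L)\ge(\frac12-o(1))\log(1/\tau)$ (Corollary 4.1).

The projection error is governed by exponential sums whose exponents obey Weyl's law. For $d=2$, a causal convolution moves the exponents onto an arithmetic progression, and the problem becomes one about polynomials on the unit disc. For $d=3$, we remove the low modes by a Blaschke product in the square root of the Laplace variable, and we obtain the matching lower bound by duality. The splitting into low and high modes was suggested by the constrained equilibrium problems of Rakhmanov [13] and their use by Kuijlaars [10].

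Section 1 states the problem and Section 2 treats exponential sums. Section 3 contains the two main theorems, and Section 4 applies them to the stability test. Three lemmas are proved in the appendix.

## 1. General Problem Statement

### 1.1. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $A=-\mu\Delta$ with Dirichlet conditions and $\mu>0$. We set $H=L^2(\Omega)$ and $Y=H_0^1(\Omega)$, with $(v,w)_Y=\mu\int_\Omega\nabla v\cdot\nabla w$. Throughout, $X$ is either $H$ or $Y$.

Let $0<\nu_1\le\nu_2\le\dots$ be the eigenvalues of $A$, with $X$-orthonormal eigenfunctions $e_j$. By Weyl's law, $n(x)=\#\{j:\nu_j\le x\}$ satisfies $n(x)=(W+o(1))x^{d/2}$, where $W=|\Omega|/(4\pi\mu)$ for $d=2$ and $W=|\Omega|/(6\pi^2\mu^{3/2})$ for $d=3$.

We fix an input profile $b\in Y\setminus\{0\}$ and write $b_j=(b,e_j)_X$. The next assumption is needed only for the lower bounds.

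**Assumption 1.1.**

- (i) $n(x)=Wx^{d/2}+O(x^{(d-1)/2})$.
- (ii) There are $c,p_0>0$ with $\nu_{j+1}-\nu_j\ge cj^{-p_0}$ for all $j$.
- (iii) For every $\eta>0$ there is $c_\eta>0$ with $|b_j|\ge c_\eta e^{-\eta\nu_j}$ for all $j$.

**Example 1.2.** Let $\Omega=\prod_{i=1}^d(0,i^{-1/4})$ and $b=\sum_je^{-\sqrt{\nu_j}}e_j$. The eigenvalues are $\mu\pi^2\sum_i\sqrt i\,k_i^2$ with $k_i\in\mathbb N$, so (i) follows by counting lattice points. The difference of two of them is $\mu\pi^2$ times a nonzero algebraic integer of $\mathbb Q(\sqrt2,\sqrt3)$. The product of this integer with its three conjugates has modulus at least one, which gives (ii). Condition (iii) is clear.

Constants $c,C>0$ and the symbols $O(\cdot)$, $o(\cdot)$, $\asymp$ may depend on the data and on fixed auxiliary parameters. They refer to $L\to\infty$ and are uniform in the time step $\tau\le L^{-2}$, the reduced space and the control.

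### 1.2. Finite Time Horizon Control Problem

Let $t^k=k\tau$ and $S=(I+\tau A)^{-1}$, and fix $\bar u>0$. The plant is

$$y^0=b,\qquad y^k=S(y^{k-1}+\tau u^kb),\qquad |u^k|\le\bar u .\tag{2}$$

Controls that obey this bound are called admissible. With the impulse response $h^k=S^kb$,

$$y^k=h^k+\tau\sum_{j=1}^ku^{k-j+1}h^j.\tag{3}$$

Fix $T=K\tau$, $\sigma_1\ge0$ and $\sigma_2,\lambda>0$. The finite horizon problem is to minimize

$$J=\frac{\sigma_1\tau}2\sum_{k=1}^K\|y^k\|_H^2+\frac{\sigma_2}2\|y^K\|_H^2+\frac{\lambda\tau}2\sum_{k=1}^K|u^k|^2\tag{4}$$

subject to (2). This is a special case of problem $(P)$ in [5]. If $y^{*,k}$ is the optimal state, the adjoint is

$$p^{*,k}=-\sigma_2S^{K-k+1}y^{*,K}-\sigma_1\tau\sum_{l=k}^KS^{l-k+1}y^{*,l}.\tag{5}$$

### 1.3. Reduced Basis Spaces

Training on optimal trajectories and training on an impulse response are both discussed in [5, Section 2.3]. Accordingly, we consider two sets of snapshots $z^1,\dots,z^{K_*}$ and put $T_*=K_*\tau$.

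- *Impulse training:* $K_*=K$ and $z^k=h^k$.
- *State and adjoint training:* $K_*=2K$, with $z^k=y^{*,k}$ and $z^{K+k}=p^{*,K+1-k}$ for $1\le k\le K$.

**Definition 1.3.** A finite-dimensional space $Y_N\subset Y$ is *$\epsilon$-trained* if

$$\tau\sum_{k=1}^{K_*}(\varphi,z^k)_X^2\le\epsilon^2\|\varphi\|_X^2\qquad\text{for all }\varphi\in X\text{ orthogonal to }Y_N .$$

This holds in particular if the mean square projection error satisfies $\tau\sum_k\operatorname{dist}_X(z^k,Y_N)^2\le\epsilon^2$.

As in [5], we take the initial state as the first basis vector. Let $\Pi_b$ be the $X$-orthogonal projection onto $\operatorname{span}\{b\}$. Define $Zg=\tau\sum_kg_k(I-\Pi_b)z^k$, where $\|g\|^2=\tau\sum_kg_k^2$. Let $s_i$ and $\zeta_i\in X$ be the singular values and left singular vectors of $Z$. The *POD space* is

$$Y_\epsilon=\operatorname{span}\{b\}\oplus\operatorname{span}\{\zeta_i:s_i>\epsilon\}.$$

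It is $\epsilon$-trained, and it grows as $\epsilon$ decreases. For a single trajectory, the POD/Greedy procedure selects the same vectors $\zeta_i$.

The following lemma explains why adjoint snapshots double the training interval.

**Lemma 1.4.** *For small $\tau$ and all $\varphi\in X$,*
$$c\sum_{k=1}^{K_*}(\varphi,h^k)_X^2\le\sum_{k=1}^{K_*}(\varphi,z^k)_X^2\le C\sum_{k=1}^{K_*}(\varphi,h^k)_X^2 .$$

*Proof.* By (3) and (5), $z^k=\gamma_kh^k+\tau\sum_{j=1}^kc_{kj}h^j$ with $\gamma_k\in\{1,-\sigma_2\}$ and $|c_{kj}|\le C$. The upper bound follows from the Cauchy–Schwarz inequality. The discrete Gronwall lemma gives $|(\varphi,h^k)_X|\le C|(\varphi,z^k)_X|+C\tau\sum_j|(\varphi,z^j)_X|$, and hence the lower bound. ∎

## 2. Extrapolation of Exponential Sums

### 2.1. Setting and Auxiliary Results

We consider real sums $f(t)=\sum_ja_je^{-\xi_jt}$. The exponents $c\le\xi_1\le\xi_2\le\dots$ may depend on $L$, and $m(x)=\#\{j:\xi_j\le x\}$. We use two hypotheses, imposed for $x,\xi_{j+1}\le L^{6/5}$ with constants independent of $L$:

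- **(E1)** For every $\eta>0$, $|m(x)-Wx^{d/2}|\le\eta x^{d/2}+C_\eta$.
- **(E2)** $|m(x)-Wx^{d/2}|\le C(1+x^{(d-1)/2})$ and $\xi_{j+1}-\xi_j\ge cj^{-p_0}$.

In our application $\xi_j=\tau^{-1}\log(1+\tau\nu_j)$, so that

$$h(t):=\sum_jb_je^{-\xi_jt}e_j\quad\text{satisfies}\quad h(t^k)=h^k.$$

If $\tau\le L^{-2}$ and $\xi_j\le L^{5/4}$, then $0\le\nu_j-\xi_j\le\tau\xi_j^2\le\min(\xi_j,\sqrt{\xi_j})$. In this range the gaps shrink by at most a factor two. Hence these exponents satisfy (E1), and they satisfy (E2) under Assumption 1.1. Both facts remain true if $L$ in (E1) and (E2) is replaced by a fixed multiple of $L$.

The harmonic measure of the slit $(0,T]$ in the right half-plane is

$$\chi_T(t)=\frac2\pi\operatorname{Re}\arcsin\frac Tt,\qquad \chi_T(t)=\big(1+O(|t|^{-2})\big)\frac{2T}\pi\operatorname{Re}\frac1t\quad(|t|\ge2T).\tag{6}$$

It increases with $T$, and therefore decreases along rays from the origin. We use the two-constants theorem [14] in the following form. If $f$ is analytic in the right half-plane, $|f|\le1$ there, and $|f|\le e^{-L}$ on $(0,T]$, then $|f(t)|\le e^{-L\chi_T(t)}$.

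For $d=2$ we have $\theta=\frac2\pi\arcsin\tanh\frac T{2W}$. For $d=3$ we put

$$R=\Big(\frac{8TL}\pi\Big)^{1/2},\qquad Q=\Big(\frac{2R}{3\pi W}\Big)^{1/2},\qquad\text{so that}\quad\Phi_T(L)=\pi WQ^3=\tfrac23RQ.\tag{7}$$

We need three lemmas. The first passes from the time grid to continuous time.

**Lemma 2.1.** *Let $\sum|a_j|\le1$, $\tau\le L^{-2}$ and $\sqrt L\le\Theta\le2L$, and fix $\eta>0$. For large $L$ and all $t\ge\eta$,*
$$|f(t)|\le e^{o(\Theta)}\Big(\tau\sum_{t\le t^k\le t+\eta}f(t^k)^2\Big)^{1/2}+e^{-\Theta}.$$

The second exchanges the exponents with an arithmetic progression.

**Lemma 2.2.** *Let $d=2$ and $M\asymp L$. Suppose that either (E1) holds and $(\alpha_j,\beta_j)=(\xi_j,j/W)$, or (E2) holds and $(\alpha_j,\beta_j)=(j/W,\xi_j)$. For every $f=\sum_{j=1}^Ma_je^{-\alpha_jt}$ there is $\tilde f=\sum_{j=1}^M\tilde a_je^{-\beta_jt}$ with $\sum|\tilde a_j|\le e^{o(L)}\sum|a_j|$ and*
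$$e^{-o(L)}\max_{[0,t]}|f|\le\max_{[0,t]}|\tilde f|\le e^{o(L)}\max_{[0,t]}|f|\qquad\text{uniformly in }t>0.$$

The third is the dual form of the lower bound for $d=3$.

**Lemma 2.3.** *Let $d=3$, assume (E2), and fix $0<\eta<\min(T,1/2)$. Let $G(x)=\int e^{-xt}\,dg(t)$, where $g$ is a signed measure on $[\eta,T]$ of total variation at most $e^L$. Suppose that $|G(\xi_j)|\le1$ for all $j\ge2$ with $\xi_j\le2L/\eta$. Then, for large $L$ and an absolute constant $C_0$,*
$$\log|G(\xi_1)|\le(1+C_0\eta)\Phi_T(L).$$

### 2.2. Upper Bound

**Proposition 2.4.** *Assume (E1) and fix $T>0$. If $\sum|a_j|\le1$ and $|f|\le e^{-L}$ on $[0,T]$, then*
$$\sup_{t\ge0}|f(t)|\le e^{-(1-o(1))\Phi_T(L)}.$$

*Proof for $d=2$.* Fix $\eta\in(0,T)$ and put $M=m(L/\eta)$. The sum $f_1(t)=\sum_{j\le M}a_je^{-\xi_j(t+\eta)}$ differs from $f(t+\eta)$ by at most $e^{-L}$. Lemma 2.2 turns $f_1$ into $P(e^{-t/W})$, where $P$ is a polynomial bounded by $e^{o(L)}$ on the unit disc. Moreover, $|P(e^{-t/W})|\le e^{-L+o(L)}$ for $0\le t\le T-\eta$.

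The map $z\mapsto(1-z)/(1+z)$ sends the disc to the right half-plane and $e^{-t/W}$ to $\tanh\frac t{2W}\in[0,1)$. The two-constants theorem with the slit $(0,\tanh\frac{T-\eta}{2W}]$ gives $|P(e^{-t/W})|\le e^{-\Phi_{T-\eta}(L)+o(L)}$ for all $t\ge0$. By Lemma 2.2 the same bound holds for $f_1$, and hence for $f$. Since $\eta$ is arbitrary, the claim follows. ∎

*Proof for $d=3$.* We estimate the Laplace transform $F(s)=\sum_ja_j/(s+\xi_j)$.

*Step 1: decay of $F$.* Put $r_0=\log L$. By the two-constants theorem, (6) and the monotonicity along rays,

$$|f(re^{i\beta})|\le\exp\Big(-(1-o(1))\frac{R^2\cos\beta}{4\max(r,r_0)}\Big),\qquad|\beta|<\frac\pi2 .$$

For $s\notin(-\infty,0]$ write $\sqrt s=\rho e^{-i\beta}$. Then $F(s)$ is the integral of $e^{-st}f(t)$ along the ray $t=re^{i\beta}$, on which $|e^{-st}|=e^{-\rho^2r\cos\beta}$. We reserve the fraction $1/r_0$ of this exponent for the integration. For $r\ge r_0$ we apply the arithmetic-geometric mean inequality to the rest. This gives

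$$|F(s)|\le\frac{r_0}{\rho^2\cos\beta}\exp\Big(-(1-o(1))\cos\beta\,\min\Big(R\rho,\frac{R^2}{4r_0}\Big)\Big).\tag{8}$$

*Step 2: removal of the low modes.* Substitute $s=w^2-Q^2$ with $\operatorname{Re}w>0$. For $\xi_j<Q^2$ let $w_j=(Q^2-\xi_j)^{1/2}$, and put

$$B(w)=\prod_{\xi_j<Q^2}\frac{w-w_j}{w+w_j},\qquad U(w)=B(w)F(w^2-Q^2).$$

The function $U$ is analytic for $\operatorname{Re}w>0$. It satisfies $|U|\le1$ for $\operatorname{Re}w\ge1$, because there $|B(w)/(w^2-w_j^2)|\le|w+w_j|^{-2}\le1$ and $|w^2+x|\ge1$ for all $x\ge0$.

Consider the arc $|w|=Qr_0$, $\operatorname{Re}w\ge1$. The identity $w-\sqrt s=Q^2/(w+\sqrt s)$ shows that $\rho\cos\beta=(1+o(1))\operatorname{Re}w$ on this arc. So (8) gives $|U(w)|\le e^{-R_1\operatorname{Re}w}$ there, with $R_1=(1-o(1))R$. By the maximum principle,

$$|U(w)|\le e^{-R_1(\operatorname{Re}w-1)}\qquad(\operatorname{Re}w\ge1,\ |w|\le Qr_0).$$

For imaginary $s$ we have $\operatorname{Re}w\ge Q$, and hence $|B(w)|\ge B(Q)$. Integration by parts and (E1) give

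$$-\log B(Q)=\int_{\xi_1}^{Q^2}\frac{Q\,m(x)}{x\sqrt{Q^2-x}}\,dx\le\Big(\frac\pi2W+o(1)\Big)Q^3 .$$

Since $RQ=\frac32\pi WQ^3$, we obtain $|F(s)|\le\delta:=e^{-(1-o(1))\Phi_T(L)}$ for imaginary $s$ with $|w|\le Qr_0$. For the remaining imaginary $s$, (8) gives the smaller bound $\exp(-cL^{3/4}\log L)$.

*Step 3: inversion.* Let $g(t)=\int_0^t(t-t')e^{-(t-t')}f(t')\,dt'$. Its Laplace transform is $F(s)/(1+s)^2$, so $|g|\le\delta/2$. We have $f=g''+2g'+g$ and $|g'|\le2$, and $|f^{(p)}|\le p!\,T^{-p}$ on $[T,\infty)$. Hence $|g^{(p)}|\le C_p$ on $[T,\infty)$.

The Landau–Kolmogorov inequality on a half-line states that $\|g^{(i)}\|_\infty\le C_p\|g\|_\infty^{1-i/p}\|g^{(p)}\|_\infty^{i/p}$ for $0<i<p$. It yields $|f|\le C_p\delta^{1-2/p}$ on $[T,\infty)$ for every $p\ge3$. Since $p$ is arbitrary, the claim follows. ∎

### 2.3. Lower Bound

**Proposition 2.5.** *Assume (E2) and fix $T,\gamma>0$. There is $\eta>0$ such that, for all large $L$, some finite sum $f$ with exponents $\xi_j=O(L)$ satisfies*

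$$\sum_j|a_j|e^{\eta\xi_j}\le1,\qquad\max_{[0,T]}|f|\le e^{-L},\qquad|f(t_1)|\ge e^{-(1+\gamma)\Phi_T(L)}$$

*at some time $t_1$ with $T<t_1\le\gamma\Phi_T(L)$.*

In both parts of the proof we write $\Phi=\Phi_T(L)$. We may assume that $\gamma$ is so small that $(1+2\gamma)\Phi<L$ for large $L$. Then $t_1>T$ holds automatically.

*Proof for $d=2$.* Put $c_1=\tanh\frac{T+2\eta}{2W}$ and

$$P(z)=e^{-L}\cosh\Big(\frac{2L}\pi\arccos\frac{c_1(1+z)}{1-z}\Big).$$

In the right half-plane $0\le\operatorname{Re}\arccos<\pi/2$, and the two boundary values of $\arccos$ on $[1,\infty)$ are imaginary and opposite. Hence $P$ is analytic in the unit disc and bounded by one. Its Taylor coefficients $P_j$ are real with $|P_j|\le1$. Furthermore, $|P(e^{-t/W})|\le e^{-L}$ for $0<t\le T+2\eta$, and

$$P(e^{-t/W})\ge\frac12\exp\Big(-\frac{2L}\pi\arcsin\frac{c_1}{\tanh(t/(2W))}\Big)\qquad(t>T+2\eta).$$

Let $M=\lceil WL/\eta\rceil$ and $f_0(t)=e^{-t/W}\sum_{j=0}^{M-1}P_je^{-j(t+\eta)/W}$. The coefficients of $f_0$ have absolute sum $O(1)$, and $f_0(t)$ differs from $e^{-t/W}P(e^{-(t+\eta)/W})$ by $O(e^{-L})$. Thus $f_0=O(e^{-L})$ on $[0,T+\eta]$. If $\eta$ is small and $t_0$ is a large fixed time, then $f_0(t_0)\ge e^{-(1+\gamma/2)\Phi}$.

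Lemma 2.2 gives a sum $\tilde f_0$ with the exponents $\xi_j$. We take $f(t)=e^{-o(L)}\tilde f_0(t+\eta)$, with a factor that absorbs the losses in that lemma. The required value is attained at some $t_1\le t_0$. ∎

*Proof for $d=3$.* Let $M=m(2L/\eta)$. Equip $\mathbb R^{M-1}\times C[\eta,T+\eta]$ with the norm $\max(\|a\|_1,e^L\|v\|_\infty)$. Consider the distance of $(0,e^{-\xi_1t})$ from the subspace of all pairs $(a,\sum_{j=2}^Ma_je^{-\xi_jt})$. By the Hahn–Banach theorem, this distance is the supremum of $|G(\xi_1)|$ over all measures $g$ on $[\eta,T+\eta]$ with

$$e^{-L}\|g\|+\max_{2\le j\le M}|G(\xi_j)|\le1.$$

By Lemma 2.3 it is at most $D=\exp((1+C_0\eta)\Phi_{T+\eta}(L))$.

Hence there is a sum $f_0$ with first coefficient $1/D$, with the other coefficients of absolute sum at most one, and with $|f_0|\le e^{-L}$ on $[\eta,T+\eta]$. The sum $f(t)=\frac12f_0(t+\eta)$ has the first two required properties. If $\eta$ is small, its first coefficient satisfies $a_1\ge e^{-(1+\gamma/3)\Phi}$.

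It remains to find $t_1$. Choose a fixed $\gamma'\in(0,\gamma/2)$ with $\gamma'\xi_1\le\gamma/3$, and a fixed $p$ with $\gamma'\xi_{p+1}\ge2+\gamma$. By (E2), these choices can be made independently of $L$. Let $E$ be the time shift by one. We apply $\prod_{j=2}^p(E-e^{-\xi_j})$ to $f$ at $t_0=\gamma'\Phi$. This removes the modes $2,\dots,p$ and multiplies the first mode by a factor that is bounded below, again by (E2). Therefore

$$2^{p-1}\max_{0\le i<p}|f(t_0+i)|\ge c\,e^{-(1+2\gamma/3)\Phi}-e^{-(2+\gamma)\Phi},$$

and one of the points $t_0+i$ serves as $t_1$. ∎

## 3. Accuracy of the Reduced Basis in Closed Loop

From now on $\Phi=\Phi_{T_*}(L)$, and $\theta$ and $c_*$ are the constants in (1) with $T_*$ in place of $T$. Both theorems hold for either kind of training and for every admissible control sequence. In particular, they apply to the controls generated by RB-MPC with any choice of prediction horizons.

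### 3.1. Arbitrary Trained Spaces

**Theorem 3.1.** *Let $\tau\le L^{-2}$ and let $Y_N$ be $\epsilon$-trained. Then every trajectory of (2) satisfies*
$$\sup_{k>K_*}\operatorname{dist}_X(y^k,Y_N)\le e^{-(1-o(1))\Phi}\qquad(\epsilon\to0).$$

*Proof.* Let $\varphi$ be a unit vector in $X$ orthogonal to $Y_N$, and put $f(t)=(\varphi,h(t))_X$. This is an exponential sum with $\sum|a_j|\le\|b\|_X$. By Lemma 1.4,

$$\tau\sum_{k=1}^{K_*}f(t^k)^2\le C\epsilon^2.\tag{9}$$

Fix a small $\eta>0$. Lemma 2.1 with $\Theta=L$ gives $|f|\le\|b\|_Xe^{-(1-\eta)L}$ on $[\eta,T_*-\eta]$. We apply Proposition 2.4 to $f(\cdot+\eta)/\|b\|_X$, with $T_*-2\eta$ and $(1-\eta)L$ in place of $T$ and $L$. Since $\eta$ and $\varphi$ are arbitrary,

$$\operatorname{dist}_X(h(t),Y_N)\le\delta:=e^{-(1-o(1))\Phi}\qquad\text{for all }t\ge T_*.\tag{10}$$

We also have $|f(t)|\le Ce^{-\nu_1t/2}$. Together with (9) and (10), this gives $\tau\sum_{j\ge1}|f(t^j)|\le C\epsilon+C\delta\log(1/\delta)$. The claim now follows from (3). ∎

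### 3.2. POD Spaces

**Theorem 3.2.** *Let Assumption 1.1 hold and let $\tau\le L^{-2}$. Then every trajectory of (2) satisfies*
$$\sup_{k>K_*}\operatorname{dist}_X(y^k,Y_\epsilon)=e^{-(1+o(1))\Phi}\qquad(\epsilon\to0).$$

*Proof.* Only the lower bound remains to be shown. Fix a small $\kappa>0$, and then a $\gamma>0$ that is small compared with $\kappa$.

*Step 1: a vector almost orthogonal to the snapshots.* Let $f$ and $t_1$ be given by Proposition 2.5, with $T_*$ and $L'=(1+\kappa)L$ in place of $T$ and $L$. Put $\varphi=\sum_j(a_j/b_j)e_j$, so that $(\varphi,h(t))_X=f(t)$. Assumption 1.1(iii) and $\nu_j\le2\xi_j$ give $\|\varphi\|_X\le C$. Since $|f|\le e^{-L'}$ on $[0,T_*]$, Lemma 1.4 gives

$$|(\varphi,b)_X|+\Big(\sum_is_i^2(\varphi,\zeta_i)_X^2\Big)^{1/2}\le Ce^{-L'}.\tag{11}$$

With the $X$-orthogonal projection $\Pi$ onto $Y_\epsilon$,

$$C\operatorname{dist}_X(h(t_1),Y_\epsilon)\ge|f(t_1)|-|(\Pi\varphi,h(t_1))_X|,\qquad|f(t_1)|\ge e^{-(1+\gamma)(1+\kappa)\Phi}.\tag{12}$$

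*Step 2: the projected term is negligible.* By (11), $\|\Pi\varphi\|_X\le Ce^{-\kappa L}$. This suffices for $d=3$, where $\Phi=o(L)$.

For $d=2$, fix a large integer $l_0$. For integers $l_0\le l<L$, let $\Pi_l$ project onto the span of those $\zeta_i\in Y_\epsilon$ with $e^{-l-1}<s_i\le e^{-l}$. By (11), $\|\Pi_l\varphi\|_X\le Ce^{l-L'}$, and the remaining part of $\Pi\varphi$ has norm at most $Ce^{-L'}$.

The range of $\Pi_l$ is orthogonal to $Y_{e^{-l}}$. This space is $e^{-l}$-trained and $\tau\le l^{-2}$, so (10) gives $\|\Pi_lh(t_1)\|_X\le e^{-(\theta-\gamma)l}$. Summing over $l$, we obtain

$$|(\Pi\varphi,h(t_1))_X|\le Ce^{-(\theta+\kappa-\gamma)L}.$$

Because $\theta<1$, we have $\theta+\kappa-\gamma>(1+\gamma)(1+\kappa)\theta$ for small $\gamma$. In both dimensions (12) therefore yields

$$\operatorname{dist}_X(h(t_1),Y_\epsilon)\ge e^{-(1+3\kappa)\Phi},\qquad T_*<t_1\le\kappa\Phi .$$

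*Step 3: the controlled trajectory.* Choose a unit vector $\hat\varphi$ orthogonal to $Y_\epsilon$ such that $\hat f(t)=(\hat\varphi,h(t))_X$ equals this distance at $t_1$. By Lemma 2.1 with $\Theta=2\Phi$, some grid point $t^l\in[t_1,t_1+1]$ satisfies $|\hat f(t^l)|\ge e^{-(1+4\kappa)\Phi}$.

Let $\mathcal E$ be the supremum in the theorem. By (3), and by (9) applied to $\hat f$,

$$|\hat f(t^k)|\le\mathcal E+C\epsilon+\bar u\tau\sum_{K_*<j\le k}|\hat f(t^j)|\qquad(k>K_*).$$

The Gronwall lemma gives $\mathcal E+C\epsilon\ge e^{-2\bar ut^l}|\hat f(t^l)|\ge e^{-(1+4\kappa+3\bar u\kappa)\Phi}$. For small $\kappa$ the term $C\epsilon$ is negligible. Since $\kappa$ is arbitrary, the claim follows. ∎

**Remark 3.3.** By superposition, Theorem 3.1 extends to several inputs and any initial state, provided the space is trained on the free response of the initial state and of each input profile.

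**Remark 3.4.** For $d=2$ the domain enters the exponent only through its area. For example, $|\Omega|=5$, $\mu=0.5$ and $T=1.5$ give $\theta\approx0.53$ for impulse training and $\theta\approx0.81$ for state and adjoint training. These data are taken from the welding example in [5], whose convection term and boundary conditions are not covered here.

## 4. Application to the RB-MPC Stability Test

Let $J_N^*(y)$ be the optimal value of the Galerkin approximation of (2) and (4) in $Y_N$, started from the $H$-projection of $y$. The prediction horizon is arbitrary.

At the state $y^k$, the test of [5, Section 3] accepts a horizon if the decrease of the reduced optimal value exceeds the sum of two error bounds. Let $R_0=\operatorname{dist}_H(y^k,Y_N)$. By the formulas in [5, Section 2.2], the state bound is at least $R_0$, the adjoint bound is at least $\sigma_2/\sqrt2$ times the state bound, and the cost bound is at least $R_0/2$ times the adjoint bound. Acceptance therefore implies

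$$J_N^*(y^k)-J_N^*(y^{k+1})>c_0\operatorname{dist}_H(y^k,Y_N)^2\tag{13}$$

with $c_0=\sigma_2/\sqrt8$. Under control constraints, [5] replaces the first term by the unconstrained value. That value is no larger, so (13) still follows.

**Corollary 4.1.** *Let Assumption 1.1 hold, let $|b_j|\le Ce^{-\sqrt{\nu_j}}$, and fix any $c_0>0$. Suppose that, along a sequence $\tau\to0$, RB-MPC with $Y_N=Y_{\epsilon(\tau)}$ satisfies (13) at every step, with arbitrary prediction horizons. Then*

$$\epsilon(\tau)\le\tau^{\frac1{2\theta}-o(1)}\quad(d=2),\qquad\epsilon(\tau)\le\exp\Big(-(1-o(1))\Big(\frac{\log(1/\tau)}{2c_*}\Big)^{4/3}\Big)\quad(d=3).$$

*Proof.* By (3), $\|Ay^k\|_H\le(1+\bar u/\nu_1)\|Ab\|_H$, and so $\|y^{k+1}-y^k\|_H\le C\tau$. Consider the reduced trajectories started from the projections of $y^k$ and $y^{k+1}$, with the same admissible control. They are bounded in $H$, and after $j$ steps they differ by at most $C\tau(1+\tau\nu_1)^{-j}$. Their costs thus differ by at most $C\tau$, uniformly in the horizon and the space. Hence (13) implies

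$$\operatorname{dist}_H(y^k,Y_N)^2\le C\tau\qquad\text{for all }k.\tag{14}$$

Fix $\kappa\in(0,1)$, define $L$ by $\Phi_{T_*}(L)=\frac{1-\kappa}2\log(1/\tau)$, and put $\epsilon=e^{-L}$. For small $\tau$ we have $\tau\le L^{-2}$. Theorem 3.2 gives

$$\sup_k\operatorname{dist}_X(y^k,Y_\epsilon)^2\ge\tau^{1-\kappa+o(1)}.\tag{15}$$

If $X=Y$, we transfer (15) to $H$ as follows. Let $\mathsf P$ be the spectral projection onto the modes with $\sqrt{\nu_j}>3L$. By the decay of $b_j$, the vectors $\mathsf Pb$, $\mathsf Pz^k$ and $\mathsf Py^k$ have $Y$-norm at most $C\epsilon^2$. Each $v\in Y_\epsilon$ has the form $\alpha b+Zg$ with $|\alpha|\le C\|v\|_Y$ and $\|g\|\le\|v\|_Y/\epsilon$. Hence $\|\mathsf Pv\|_Y\le C\epsilon\|v\|_Y$, and so $\|v\|_Y\le6L\|v\|_H$. Taking for $v$ the $H$-projection of $y^k$, we find

$$\operatorname{dist}_Y(y^k,Y_\epsilon)\le3L\operatorname{dist}_H(y^k,Y_\epsilon)+CL\epsilon .$$

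Thus (15) holds with $\operatorname{dist}_H$ in either case.

If $\epsilon(\tau)\ge\epsilon$, then $Y_N\subset Y_\epsilon$, and (15) contradicts (14) for small $\tau$. Hence $\epsilon(\tau)<e^{-L}$. Since $\kappa$ is arbitrary, the claim follows. ∎

Example 1.2 satisfies the assumptions on $\Omega$ and $b$. If the closed-loop error had the size of the tolerance, (14) would require only $\epsilon=O(\tau^{1/2})$. The corollary gives a necessary condition, and we do not claim that it is sufficient.

## 5. Conclusion

For the model problem (2), a training tolerance $\epsilon$ guarantees a closed-loop projection error $\epsilon^{\theta-o(1)}$ in two dimensions and $\exp(-(c_*-o(1))(\log1/\epsilon)^{3/4})$ in three. Under Assumption 1.1, POD spaces show that neither the rates nor the constants can be improved. A guarantee proportional to the tolerance therefore needs a different offline stage, such as a training interval that grows as the tolerance decreases, or it needs online updates of the basis as in [1].

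The results are asymptotic and concern the spatially exact problem. The lower bound is proved for the POD of the impulse response and for the joint POD of states and adjoints. It limits what the tolerance alone implies for the alternating state and adjoint selection of [5, Algorithm 2], but it does not determine the exact rate of that selection rule. Lower bounds for several independent inputs and for nonsymmetric operators remain open.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Let $p=\lceil\Theta/\log L\rceil$ and $\delta=L^{-2}$. For large $L$ we have $2p\delta\le\eta/L$. Each interval $[t+(2i-2)\delta,\,t+(2i-1)\delta]$, $1\le i\le p$, contains at least $\delta/(2\tau)$ grid points. It therefore contains a grid point $x_i$ at which $|f|$ is at most $\sqrt2L$ times the discrete norm in the statement.

We interpolate $f$ at $x_1,\dots,x_p$. Since $|x_i-x_j|\ge|i-j|\delta$ and $|t-x_i|\le2p\delta$, the Lagrange weights at $t$ have absolute sum at most

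$$\sum_{i=1}^p\frac{(2p)^{p-1}}{(i-1)!\,(p-i)!}=\frac{(4p)^{p-1}}{(p-1)!}\le e^{4p}=e^{o(\Theta)}.$$

On $[\eta,\infty)$ we have $|f^{(p)}|\le p!\,\eta^{-p}$. The interpolation error is thus at most $(2p\delta/\eta)^p\le L^{-p}\le e^{-\Theta}$. ∎

### A.2. Proof of Lemma 2.2

We define $\tilde f$ by multiplying the Laplace transform of $f$ by $\prod_{j=1}^M(s+\alpha_j)/(s+\beta_j)$. Each factor equals $1+(\alpha_j-\beta_j)/(s+\beta_j)$, so it is the transform of a measure on $[0,\infty)$ of total variation $1+|\alpha_j-\beta_j|/\beta_j$. The reciprocal factors have the same form.

By (E1), $\min(\alpha_j,\beta_j)\ge cj$ and $|\alpha_j-\beta_j|\le\eta j+C_\eta$ for every $\eta>0$. Hence $f$ and $\tilde f$ arise from each other by convolution with measures on $[0,\infty)$ of total variation $e^{o(M)}$. This proves the two-sided estimate.

Partial fractions give

$$\tilde a_i=\sum_{l=1}^Ma_l\,\frac{\prod_{j\ne l}W(\alpha_j-\beta_i)}{\prod_{j\ne i}W(\beta_j-\beta_i)}.$$

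There is a positive integer $D=o(M)$ with $W|\alpha_j-\beta_i|\le|i-j|+D$. Each numerator therefore has modulus at most

$$\prod_{j=1}^M(|i-j|+D)\le D\binom{M+D}D^2(i-1)!\,(M-i)!=e^{o(M)}(i-1)!\,(M-i)!.$$

In the first case the denominator has modulus $(i-1)!\,(M-i)!$. In the second case, (E2) gives $W|\beta_j-\beta_i|\ge|i-j|-D'$ with an integer $D'=O(\sqrt M)$. The at most $2D'$ factors with $|i-j|\le D'$ have modulus at least $M^{-C}$ by the gap condition. So the denominator has modulus at least $M^{-CD'}(i-1)!\,(M-i)!$. In both cases $\sum|\tilde a_i|\le e^{o(M)}\sum|a_l|$. ∎

### A.3. Proof of Lemma 2.3

With $R$ from (7), put

$$R_\eta=\frac R{1-\eta},\qquad Q_\eta^2=\frac{2R_\eta}{3\pi W},\qquad\Lambda_0=(1+\eta)Q_\eta^2,\qquad\Gamma(\Lambda)=\max\Big(1,\sup_{x\ge\Lambda}|G(x)|\Big).$$

Note that $|G(x)|\le e^{L-\eta x}$ for $x\ge0$.

*Step 1: growth of $G$.* We show that there is a constant $r$ such that, for all $\Lambda\ge0$ and $R'\ge R_\eta$,

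$$|G(\Lambda-w^2)|\le CL\,\Gamma(\Lambda)\,e^{R'\operatorname{Re}w}\qquad\Big(\operatorname{Re}w\ge0,\ |w|\le\frac{R'}{2r}\Big).\tag{16}$$

The function $\Psi(t)=\int e^{-\Lambda s}(s-t)^{-1}\,dg(s)$ is analytic off $[\eta,T]$ and vanishes at infinity. On the imaginary axis it equals $\int_0^\infty e^{xt}G(\Lambda+x)\,dx$, so it is bounded there by $(L+1)\Gamma(\Lambda)/\eta$. The region $\{\operatorname{Re}t>0,\ \chi_T(t)<1-\eta\}$ has positive distance from $[\eta,T]$, so $|\Psi|\le Ce^L$ on it. The maximum principle in this region gives

$$|\Psi(t)|\le CL\,\Gamma(\Lambda)\exp\big(L\chi_T(t)/(1-\eta)\big).$$

By (6) we can fix $r\ge2T$ so large that the open semicircle $|t|=r$, $\operatorname{Re}t>0$, lies in the region and the last exponent is at most $\frac14R_\eta^2\operatorname{Re}(1/t)$ on it. Cauchy's formula gives

$$G(\Lambda-w^2)=-\frac1{2\pi i}\oint e^{w^2t}\Psi(t)\,dt,$$

where the contour consists of this semicircle and its diameter.

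Let $w=\frac{R'}{2r}e^{i\alpha}$ with $|\alpha|\le\pi/2$. For $t=re^{i\beta}$,

$$\operatorname{Re}\Big(w^2t+\frac{R'^2}{4t}\Big)=\frac{R'^2}{2r}\cos\alpha\,\cos(\alpha+\beta)\le R'\operatorname{Re}w .$$

On the diameter, $\operatorname{Re}(w^2t)\le\frac{R'^2}{4r}|\sin2\alpha|\le R'\operatorname{Re}w$. This proves (16) for $|w|=R'/(2r)$. For imaginary $w$, (16) holds by the definition of $\Gamma$. The maximum principle gives it in the interior.

*Step 2: an interpolation inequality.* Let $R'\in\{R_\eta,L^{3/5}\}$, $\Lambda_0\le\Lambda\le2L/\eta$ and $q\in\mathbb N$ satisfy

$$\Lambda/q\asymp R',\qquad\sqrt\Lambda=o(R').\tag{17}$$

Put $W'=W/q$ and $\psi(v)=\pi W'(\frac32\Lambda v-v^3)-R'v$. We claim that, for $1\le v\le\sqrt\Lambda$,

$$|G(\Lambda-v^2)|\le e^{-\psi(v)+O(R'\log L)}\Big(e^{\max_{[0,\infty)}\psi}+\Gamma(\Lambda)e^{O(\Lambda)}\Big).\tag{18}$$

As nodes we take those $x_i=\xi_{1+qi}$, $i\ge1$, that are at most $\Lambda-1$. By (E2) and (17), their counting function on $[0,\Lambda]$ is $W'x^{3/2}+O(R')$. In particular, there are $O(R'\sqrt\Lambda)$ nodes. The points $w_i=\sqrt{\Lambda-x_i}\ge1$ are at least $L^{-p}$ apart for some fixed $p\ge3$. Define

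$$B(w)=\prod_i\frac{w-w_i}{w+w_i},\qquad\ell_v(x)=\log\frac{v+\sqrt{\Lambda-x}}{\max(|v-\sqrt{\Lambda-x}|,L^{-p})}.$$

The supremum norm and the total variation of $\ell_v$ are $O(\log L)$. Integration by parts against the counting function therefore gives

$$\sum_i\ell_v(x_i)=W'\int_0^\Lambda\ell_v(x)\,d(x^{3/2})+O(R'\log L).$$

Removing the cutoff $L^{-p}$ changes the integral by $O(1)$. After the substitution $s=\sqrt{\Lambda-x}$ and an integration by parts, the integral without cutoff equals

$$\mathrm{p.v.}\!\int_{-\sqrt\Lambda}^{\sqrt\Lambda}\frac{(\Lambda-s^2)^{3/2}}{v-s}\,ds=\pi\Big(\frac32\Lambda v-v^3\Big).$$

Here we used $\Lambda-s^2=(\Lambda-v^2)+(v-s)(v+s)$ and $\mathrm{p.v.}\!\int\sqrt{\Lambda-s^2}\,(v-s)^{-1}ds=\pi v$. Consequently $\sum_i\ell_v(x_i)=\psi(v)+R'v+O(R'\log L)$, and so

$$|B(v)|+\Big|\frac{B(v)}{v-w_i}\Big|\le e^{-\psi(v)-R'v+O(R'\log L)},\qquad|B'(w_i)|\ge e^{-\psi(w_i)-R'w_i-O(R'\log L)}.\tag{19}$$

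Let $U(w)=G(\Lambda-w^2)e^{-R'w}$, and suppose that $v$ is none of the $w_i$. The residue theorem on the half-disc in (16) gives

$$\frac{U(v)}{B(v)}=\sum_i\frac{U(w_i)}{B'(w_i)(v-w_i)}+\frac1{2\pi i}\oint\frac{U(w)}{B(w)(w-v)}\,dw .$$

By hypothesis $|U(w_i)|\le e^{-R'w_i}$. On the contour, $|U|\le CL\,\Gamma(\Lambda)$ and $|w-v|\ge1$. We have $|B|=1$ on the imaginary axis. On the arc, each of the $O(R'\sqrt\Lambda)$ factors of $1/B$ has modulus at most $\exp(C\sqrt\Lambda/R')$, so $|B|^{-1}\le e^{O(\Lambda)}$. Inserting these bounds and (19) proves (18). The case $v=w_i$ follows by continuity.

*Step 3: the high modes.* We show that $\Gamma(\Lambda_0)\le e^{o(L^{3/4})}$. Let $\Lambda_0\le x\le L/\eta$. Take $R'=R_\eta$ if $x\le L^{2/3}$, and $R'=L^{3/5}$ otherwise. Set

$$q=\Big\lfloor\frac{3\pi Wx}{2(1+\eta)R'}\Big\rfloor,\qquad v^2=x-\frac{2qR'}{3\pi W},\qquad\Lambda=x+v^2.$$

Then $q\ge1$ and $\eta x/(1+\eta)\le v^2\le x$, and (17) holds uniformly in $x$. With these choices $\psi(w)=\pi W'(3v^2w-w^3)$. Its maximum on $[0,\infty)$ is attained at $v$ and equals $2\pi W'v^3\ge cR'\sqrt\Lambda$. This dominates both $\Lambda$ and $R'\log L$. Since $\Lambda-v^2=x$, (18) yields

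$$|G(x)|\le e^{O(L^{3/5}\log L)}+\tfrac12\Gamma(\Lambda_0).$$

For $x\ge L/\eta$ we have $|G(x)|\le1$. Taking the supremum over $x\ge\Lambda_0$ gives $\Gamma(\Lambda_0)\le e^{O(L^{3/5}\log L)}$.

*Step 4: the first mode.* We apply (18) with $q=1$, $R'=R_\eta$, $\Lambda=\Lambda_0$ and $v^2=\Lambda_0-\xi_1$. Now $\psi(w)=\pi W(\frac32\eta Q_\eta^2w-w^3)$. Hence $\max\psi=2\pi W(\eta/2)^{3/2}Q_\eta^3$ and $-\psi(v)\le\pi W\Lambda_0^{3/2}$. With Step 3 and (7),

$$\log|G(\xi_1)|\le\frac{(1+\eta)^{3/2}+2(\eta/2)^{3/2}}{(1-\eta)^{3/2}}\,\Phi_T(L)+o(L^{3/4})\le(1+C_0\eta)\Phi_T(L).\qquad∎$$
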